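# Marginal integration with correlated regressors: the price of interpretability in additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal integration keeps its meaning when a regression function is not additive, but it becomes unreliable for strongly correlated regressors. Backfitting is precise, but without additivity it only estimates a projection. We determine when this conflict can be avoided. We consider all linear summaries of the effect of one regressor that recover a separable component, preserve monotonicity and satisfy a mild continuity condition. The price of such a summary is the largest factor, over all contrasts, by which its variance bound exceeds the bound available under separability. We give an explicit summary whose price is bounded by an absolute constant for every log-concave design, whatever the dimension and the correlation. For general designs, under a local positivity assumption, we give a necessary and sufficient condition for a finite price. The best uniform bound for Gaussian designs is $1.2984\ldots$, whereas marginal integration with any fixed weight has infinite price for every correlated Gaussian design. For known log-concave designs we estimate the new effect, without separability, at the minimax rate of the separable model, uniformly in the correlation. For unknown log-concave designs we obtain the same risk bound under additional smoothness, with weights chosen from the observed regressors.

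AMS Subject Classification: 62G08, 62C20, 60E15

Keywords: marginal integration, additive models, backfitting, overlap weights, log-concave design.

# 1 Introduction

Additive models allow the effect of each regressor to be estimated at a one-dimensional rate (Stone 1985). Two ways of fitting them are prominent. Backfitting projects the regression function onto the additive functions (Mammen, Linton and Nielsen 1999). Marginal integration averages a multivariate pre-smoother over the remaining regressors (Tjøstheim and Auestad 1994, Linton and Nielsen 1995). The two methods have the same target only if the model is additive.

Dette, von Lieres und Wilkau and Sperlich (2001) described the resulting dilemma. In a non-additive example they found that the two methods can produce slopes of opposite sign, and it is marginal integration that measures the impact of the regressor. For correlated regressors, however, marginal integration evaluates the pre-smoother far from the data, and in their simulations the resulting estimates and tests deteriorated badly. They also observed that the efficient two-step method of Linton (1997) loses the interpretation when additivity fails. This leaves a basic question: is the loss of precision the cost of asking for an interpretable effect, or only the cost of one particular definition?

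Earlier work treats parts of this question. Fan, Härdle and Mammen (1998) chose the integration weight to minimize the asymptotic variance, but the best weight depends on the point of estimation. Apley and Zhu (2020) avoided extrapolation by accumulating conditional averages of the partial derivative. Zhang, Chen and Giessing (2024) and Zhang and Chen (2025) developed inference for dose-response curves without positivity along similar lines. For a single scalar effect, optimal nonnegative weights are known: see Crump, Hotz, Imbens and Mitnik (2006) and Li, Morgan and Zaslavsky (2018) for a binary regressor, and Hines, Diaz-Ordaz and Vansteelandt (2023) and Yu (2026) for a continuous one. For finitely many treatments, Goldsmith-Pinkham, Hull and Kolesár (2024) showed that projections involve negative weights, and derived efficient convex alternatives. Within the additive model, the role of correlation was studied by Jiang, Fan and Fan (2010), Wahl (2014) and Guo and Zhang (2022). To our knowledge, it has not been determined when one monotonicity-preserving *curve* can match the precision of the projection for *all* contrasts at once.

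We show that this is possible, up to an absolute constant, for every log-concave design. Write $T$ for the regressor of interest, $Z$ for the others, $m$ for the regression function and $F(t|z)$ for the conditional distribution function of $T$. The curve is given by

$$
\theta'(t)=\frac{E\big[\partial_t m(t,Z)\,F(t|Z)\{1-F(t|Z)\}\big]}{E\big[F(t|Z)\{1-F(t|Z)\}\big]} .
$$

We then characterize, under a local positivity assumption, all designs that admit a curve with bounded loss of precision. For Gaussian designs we find the best uniform constant. Our benchmark throughout is the separable model $m(t,z)=g(t)+k(z)$, which is the additive model when there are two regressors.

Section 2 defines marginal effects and their price. Section 3 contains the main results, and Section 4 derives finite sample risk bounds. All proofs are collected in the Appendix in Section 5.

# 2 Marginal Effects and Additive Models

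We observe $n$ independent copies of $(X,Y)$, where

$$
Y=m(X)+\varepsilon,\qquad X=(T,Z)\in\mathbb R\times\mathbb R^{d-1},\qquad E[\varepsilon|X]=0,\quad E[\varepsilon^2|X]\le1. \tag{2.1}
$$

Let $f$, $p$ and $\nu$ be the densities of $X$, $T$ and $Z$, and let $P$ be the distribution function of $T$. We call $m$ *separable* if

$$
m(t,z)=g(t)+k(z). \tag{2.2}
$$

Two assumptions are in force throughout. Both hold whenever $f$ is log-concave.

*(A1) $T$ takes its values in an open interval $J$ on which $p$ is continuous and positive.*

*(A2) Every $t\in J$ has a neighborhood $I$ such that $f$ is bounded away from zero on $I\times B$, for some set $B$ of positive Lebesgue measure.*

## 2.1 Formal Definition

Let $\mathcal M$ consist of the continuous functions $m$ on $\mathbb R^d$ with a bounded continuous derivative $\partial_tm$. A *marginal effect* is a linear map that assigns to $m\in\mathcal M$ a function $\theta_m$ on $J$, defined up to a constant, with the following properties.

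*(E1) If (2.2) holds, then $\theta_m=g$.*

*(E2) If $\partial_tm\ge0$, then $\theta_m$ is nondecreasing.*

*(E3) If $\partial_tm_j$ decreases pointwise to zero, then every increment of $\theta_{m_j}$ tends to zero.*

The first two properties are what we mean by interpretability. The third is a continuity requirement.

**Lemma 1** *The marginal effects are exactly the maps $m\mapsto\theta^q_m$ given by*

$$
\theta^q_m(v)-\theta^q_m(u)=\int_u^v\!\!\int\partial_tm(t,z)\,q_t(dz)\,dt, \tag{2.3}
$$

*where $q=(q_t)_{t\in J}$ is a measurable family of probability measures on $\mathbb R^{d-1}$.*

A fixed weight $q_t=w$ gives marginal integration, classically with $w=\nu$. The conditional law of $Z$ given $T=t$ gives the accumulated local effect (ALE) of Apley and Zhu (2020). We propose the *overlap effect* $\theta_m^\circ$, whose weights have the density

$$
q^\circ(t,z)=\frac{\omega(t,z)}{\kappa(t)},\qquad \omega(t,z)=\nu(z)F(t|z)\{1-F(t|z)\},\qquad\kappa(t)=\int\omega(t,z)\,dz. \tag{2.4}
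$$

For each $t$ these are the overlap weights of Crump et al. (2006) for the binary variable $1\{T>t\}$. They involve no division by a density and are unaffected by increasing transformations of $T$.

## 2.2 On the Precision of a Marginal Effect

A *test function* is a nonzero Lipschitz function $\Phi$ with compact support in $J$. It defines the contrast $\int\Phi\theta'=-\int\Phi'\theta$. Examples are average slopes, wavelet coefficients, and differences of kernel averages with any bandwidth. Let $\mathcal G$ be the class of locally absolutely continuous functions on $J$ with $E[g^2(T)]<\infty$, and put

$$
D(g)=E[\operatorname{Var}(g(T)|Z)].
$$

We define

$$
\begin{aligned}
V_q(\Phi)&=\sup\Big\{\Big(\int\Phi\,(\theta^q_m)'\Big)^2:\ m\in\mathcal M\text{ bounded},\ E[m^2(X)]\le1\Big\},\\
V_*(\Phi)&=\sup\Big\{\Big(\int\Phi g'\Big)^2:\ g\in\mathcal G,\ D(g)\le1\Big\},\qquad V_0(\Phi)=\int\frac{\Phi'^2}{p}.
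\end{aligned}
$$

For standard normal errors, these quantities divided by $n$ are the suprema of the Cramér–Rao bounds over one-dimensional submodels. The bound $V_q$ refers to an unrestricted $m$ and given weights $q$. The bound $V_*$ refers to model (2.2), and $V_0$ to an oracle that also knows $k$.

The *price* of an effect and the price of a design are

$$
\Pi(q)=\sup_\Phi\frac{V_q(\Phi)}{V_*(\Phi)},\qquad \Pi(f)=\inf_q\Pi(q). \tag{2.5}
$$

We call $q$ *regular* if $q_t$ has, for almost all $t$, a density $q(t,z)$ that is locally absolutely continuous in $t$ for almost all $z$. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, we then put

$$
a(t)=p(t)\int\frac{q^2(t,z)}{f(t,z)}\,dz,\qquad c(t)=\int\frac{\{\partial_tq(t,z)\}^2}{f(t,z)}\,dz. \tag{2.6}
$$

Let $\bar a$ be the essential supremum of $a$. Let $\bar\lambda$ be the infimum of all $\lambda>0$ such that $D(g)\le\lambda\int g'^2/c$ for all $g\in\mathcal G$.

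**Lemma 2** *For every test function, $V_0\le V_*\le V_q$ and $V_*<\infty$. Every effect with finite price is regular, and every regular effect satisfies*

$$
\max\{\bar a,\bar\lambda/4\}\le\Pi(q)\le\big(\sqrt{\bar a}+\sqrt{\bar\lambda}\big)^2. \tag{2.7}
$$

The function $a\ge1$ is the familiar asymptotic variance ratio between marginal integration and the oracle. It is large when the weights sit where data are sparse. The function $c$ is the cost of moving the weights with $t$, and it does not appear in first order asymptotics for a fixed design. Fixed weights achieve $c=0$, and ALE achieves $a=1$. Either choice can fail. Fixed weights are treated in Theorem 3. For the uniform design on a disc, the ALE weights jump in $t$, so their price is infinite.

# 3 The Price of Interpretability

## 3.1 Log-concave Designs

Our first result shows that the overlap weights control both costs.

**Theorem 1** *Let $f$ be any log-concave density on $\mathbb R^d$, $d\ge2$, and put*

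$$
U(\Phi)=\int\frac{\Phi'^2}{p}+\int\frac{\Phi^2p}{\kappa^2}.
$$

(i) *For every test function,*

$$
\frac{U(\Phi)}{3001}\le V_*(\Phi)\le V_{q^\circ}(\Phi)\le77\,U(\Phi). \tag{3.1}
$$

*In particular, $\Pi(q^\circ)\le C_0$ for an absolute constant $C_0$.*

(ii) *For all bounded $m,\tilde m\in\mathcal M$,*

$$
D(\theta^\circ_{\tilde m}-\theta^\circ_m)\le C_0\int(\tilde m-m)^2f. \tag{3.2}
$$

Hence assuming separability gains at most a constant factor in any contrast, however strong the correlation. By Lemma 2, no other marginal effect can gain more. Formula (3.1) also describes the information in the separable model, up to absolute constants, by the two univariate functions $p$ and $\kappa$. The numerical constants are crude.

Part (ii) applies to any bounded pre-smoother $\tilde m\in\mathcal M$. It says that only the prediction error under the design matters. The orthogonal projection satisfies the same inequality with constant 1.

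The price is invariant under increasing $C^1$ diffeomorphisms of the individual regressors, so the bound on $\Pi(q^\circ)$ covers such transformations of log-concave designs as well. Moreover, if $c_1f_0\le f\le c_2f_0$ with $f_0$ log-concave, then the weights (2.4) of $f_0$ have price at most $C_0c_2/c_1$ under $f$. This follows directly from the definitions.

## 3.2 General Designs

By the invariance just mentioned we may take $T$ to be uniform on $(0,1)$. We say that an interval $I$ has *overlap $\lambda$* if there is a probability density $w$ with

$$
\int\frac{w^2(z)}{f(t,z)}\,dz\le\lambda\qquad\text{for almost all }t\in I.
$$

In words, ordinary marginal integration with a suitable weight loses at most the factor $\lambda$ on $I$. Let $r_\lambda(t)$ be the supremum of all $r\in[0,\min\{t,1-t\}]$ such that $(t-r,t+r)$ has overlap $\lambda$, and define

$$
\Lambda(f)=\inf\Big\{\lambda\ge1:\ D(g)\le\lambda\int_0^1r_\lambda^2\,g'^2\ \text{ for all }g\in\mathcal G\Big\}. \tag{3.3}
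$$

**Theorem 2** *Every design satisfying (A1) and (A2) obeys*

$$
\frac{\Lambda(f)}{600}\le\Pi(f)\le45\,\Lambda^2(f).
$$

*In particular, a marginal effect with finite price exists if and only if $\Lambda(f)<\infty$.*

The separable model learns about $g$ by comparing values of $T$ that occur with the same $Z$. Condition (3.3) says that these comparisons reach no farther than the local range of overlap, up to a constant and in mean square. When it holds, the proof constructs a suitable effect by interpolating between local integration weights.

A design can be well suited to backfitting and still have a large price. For an integer $N\ge1$, let $f(t,z)=2$ on the part of $(0,1)^2$ where the fractional part of $Nt+z$ is below $1/2$, and $f=0$ elsewhere. Both marginals are uniform. A Fourier expansion gives

$$
D(g)\ge(1-4/\pi^2)\operatorname{Var}g(T),
$$

so $V_*\le1.7\,V_0$ for every $N$. On the other hand, $r_\lambda\le1/(4N)$ for every $\lambda$. Taking $g(t)=t$ in (3.3) yields $\Pi(f)\ge N^2/800$. Here no choice of weights avoids the dilemma.

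## 3.3 Gaussian Designs

Let

$$
c_*=\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots
$$

**Theorem 3** *Let $X$ be nondegenerate Gaussian, and let $\rho\in(0,1)$ be the multiple correlation of $T$ with $Z$.*

(i) *We have $1<\Pi(f)\le\Pi(\mathrm{ALE})\le c_*$, and $\Pi(f)\to c_*$ as $\rho\to1$.*

(ii) *Marginal integration with any fixed weight has infinite price.*

For Gaussian designs, interpretability thus costs less than 30 percent in variance, and $c_*$ is the best uniform bound. The strict inequality $\Pi(f)>1$ shows that the projection onto separable functions is not a marginal effect for any $\rho>0$.

For the classical weight $w=\nu$, a Gaussian integral shows that $a(t)$ is finite exactly when $\rho^2<1/2$. In the simulations of Dette et al. (2001), for both $d=2$ and $d=3$, this threshold is exceeded under the covariance matrix $\Sigma_3$ but not under $\Sigma_1$ or $\Sigma_2$.

# 4 Finite Sample Comparison

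Let $f$ be log-concave with $E[T]=0$ and $\operatorname{Var}T=1$, and put $\tau^2=E[\operatorname{Var}(T|Z)]$. For Gaussian designs $\tau^2=1-\rho^2$. We fix a trimming level $\eta\in(0,1/4]$ and use the loss

$$
\|g\|_0^2=\min_{y\in\mathbb R}\int_{J_0}(g-y)^2,\qquad J_0=[t_0,t_1]=[P^{-1}(\eta),P^{-1}(1-\eta)].
$$

For an integer $s\ge1$, let $\mathcal M_s$ consist of the measurable functions $m$ with $|m|\le1$ that are $s-1$ times differentiable in $t$ and satisfy

$$
|\partial_t^{s-1}m(v,z)-\partial_t^{s-1}m(u,z)|\le\int_u^v\bar m\qquad\text{for all }u<v\text{ and all }z,
$$

for some function $\bar m\ge0$ with $\int\bar m^2\le1$. No smoothness in $z$ is required. Definition (2.3) extends to this class for weights with a density and for fixed weights. We write

$$
\Delta_n=n^{-2s/(2s+1)}+\min\Big\{1,\frac1{n\tau^2}\Big\}.
$$

From now on $C$ denotes positive constants that depend only on $s$ and $\eta$.

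## 4.1 The case of a known design

Fix a bounded kernel $L$ of order $s$ supported on $[-1,1]$, and write $L_b(x)=L(x/b)/b$. Let

$$
h=n^{-1/(2s+1)},\qquad b(t,z)=\min\Big\{h,\frac{\omega(t,z)}{4f(t,z)}\Big\}.
$$

If $n\tau^2<1$ we set $\hat\theta=0$. Otherwise we use

$$
\hat\theta(t)=\frac1n\sum_{i=1}^n\alpha_t(X_i)Y_i,\qquad
\alpha_t(u,z)=\frac{q^\circ(t,z)L_{b(t,z)}(u-t)-1\{t_0<u<t\}\,\partial_uq^\circ(u,z)}{f(u,z)}. \tag{4.1}
$$

The first term of the numerator is zero where $\omega(t,z)=0$. It corresponds to the internalized marginal integration estimator of Kim, Linton and Hengartner (1999). The second term corrects for the movement of the weights.

**Theorem 4** *Let $f$ be log-concave and standardized as above.*

(i) *The estimator (4.1) satisfies $\sup_{m\in\mathcal M_s}E\|\hat\theta-\theta_m^\circ\|_0^2\le C\Delta_n$.*

(ii) *For independent standard normal errors, every estimator of $g$ has maximal risk at least $\Delta_n/C$ over the separable functions in $\mathcal M_s$.*

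(iii) *Let the errors be as in (ii), let $f$ be Gaussian, and let $w$ be any fixed weight. If $n\le\exp\{1/(18\tau^2)\}$, then every estimator of $\int m(\cdot,z)w(dz)$ has maximal risk at least $1/C$ over $\mathcal M_s$.*

The overlap effect is therefore estimable at the univariate rate exactly when $\tau^2$ is at least of order $n^{-1/(2s+1)}$. For Gaussian designs, a small prescribed error needs of order $1/(1-\rho^2)$ observations. For marginal integration it needs a number exponential in $1/(1-\rho^2)$, whatever pre-smoother is used.

## 4.2 The case of an unknown design

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose unit ball $\mathcal B$ lies in $\mathcal M_s$. An example is the tensor product of the Sobolev space $H^s(\mathbb R)$ with a space of functions of $z$ whose kernel is continuous and bounded by 1. For weights $q$ with a density and functions $\beta_1,\ldots,\beta_n\in L^2(J_0)$, consider the convex criterion

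$$
R(q,\beta)=\sup_{m\in\mathcal B}\Big\|\sum_{i=1}^n\beta_i\,m(X_i)-\theta^q_m\Big\|_0^2+\sum_{i=1}^n\|\beta_i\|_0^2. \tag{4.2}
$$

Choose $(\hat q,\hat\beta)$ measurably with $R(\hat q,\hat\beta)\le\inf R+1/n$, and put $\tilde\theta=\sum_i\hat\beta_iY_i$. Apart from the interval $J_0$, this uses no knowledge of $f$. It is a minimax linear method in the sense of Donoho (1994). Kallus and Santacatterina (2022) used such a criterion to select the target weights of a scalar treatment effect.

**Theorem 5** *For every log-concave design standardized as above,*

$$
\sup_{m\in\mathcal B}E\|\tilde\theta-\theta^{\hat q}_m\|_0^2\le C\Delta_n .
$$

The target now depends on $X_1,\ldots,X_n$, though not on the responses. In every sample it is a marginal effect with known weights. We do not claim that $\Delta_n$ is the minimax rate for each individual ball $\mathcal B$.

# 5 Appendix: Proofs

**Proof of Lemma 1:**

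Every bounded continuous $\varphi$ on $\mathbb R^d$ equals $\partial_tm$ for some $m\in\mathcal M$, and by (E1) the effect $\theta_m$ depends only on $\varphi$. For $u<v$ the linear functional $\varphi\mapsto\theta_m(v)-\theta_m(u)$ is positive by (E2). By (E3) and the Daniell–Stone theorem it is the integral with respect to a unique finite Borel measure $\mu_{u,v}$.

By (E1), the first marginal of $\mu_{u,v}$ is Lebesgue measure on $(u,v)$. These measures add over adjacent intervals, so they are restrictions of one measure on $J\times\mathbb R^{d-1}$. Its disintegration gives (2.3). The converse is immediate. □

**Proof of Lemma 2:**

For a compact interval $K\subset J$, let $\bar g(z)$ be the mean of $g$ under the density proportional to $f(\cdot,z)$ on $K$, or zero if this density is undefined. Put

$$
D_K(g,\tilde g)=\int\!\!\int_K(g-\bar g)\,\tilde g\,f\,dt\,dz,\qquad D_K(g)=D_K(g,g).
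$$

This form is symmetric and nonnegative, and $D_K(g)\uparrow D(g)$ as $K\uparrow J$. We first establish three facts.

*(a) Bounds for $V_*$.* By (A2), $K$ is covered by finitely many overlapping intervals $I$ for which $D_K(g)$ dominates a positive multiple of $\min_y\int_{I\cap K}(g-y)^2$. Comparing the minimizing constants on the overlaps gives a number $\delta_K>0$ with

$$
D_K(g)\ge\delta_K\min_y\int_K(g-y)^2p. \tag{A.1}
$$

Let $\Phi$ be supported in $K$ and put $u=-\Phi'/p$. For every constant $y$,

$$
\int\Phi g'=\int ugp=\int\!\!\int_Ku(g-\bar g)f+\int\!\!\int_K\bar u\,(g-y)f .
$$

The Cauchy–Schwarz inequality and (A.1) give the second inequality in

$$
V_0^{1/2}(\Phi)\le V_*^{1/2}(\Phi)\le V_0^{1/2}(\Phi)+\Big(\delta_K^{-1}\int\!\!\int_K\bar u^2f\Big)^{1/2}<\infty. \tag{A.2}
$$

The first holds because $D(g)\le E[g^2(T)]$ and $\mathcal G$ is dense in $L^2(p)$.

*(b) Duality.* For a measurable function $W\ge0$ and $\lambda>0$,

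$$
\int W\Phi^2\le\lambda V_*(\Phi)\ \text{ for all }\Phi\quad\Longleftrightarrow\quad D(g)\le\lambda\int\frac{g'^2}{W}\ \text{ for all }g\in\mathcal G. \tag{A.3}
$$

Assume the right side and take $g'=\Phi\min\{W,N\}$. Then $D(g)\le\lambda\int\Phi g'$, and therefore $\int\Phi g'\le\lambda V_*(\Phi)$. Letting $N\to\infty$ gives the left side.

Conversely, for $g\in\mathcal G$ define

$$
\Phi_g(t)=-\int_{K\cap(-\infty,t)}\int\{g(v)-\bar g(z)\}f(v,z)\,dz\,dv .
$$

This function is Lipschitz, vanishes outside $K$, and satisfies $\int\Phi_g\tilde g'=D_K(g,\tilde g)$. Thus

$$
\int\Phi_gg'=D_K(g),\qquad V_*(\Phi_g)\le D_K(g). \tag{A.4}
$$

The left side of (A.3) and the Cauchy–Schwarz inequality now give $D_K^2(g)\le\lambda D_K(g)\int g'^2/W$. Let $K\uparrow J$.

*(c) A formula for $V_q$.* This is the usual representation of a weighted average derivative, see Newey and Stoker (1993). We derive it without smoothness assumptions. Write $\|\Psi\|_f^2=\iint\Psi^2/f$.

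If $V_q(\Phi)<\infty$, the Riesz theorem gives a function $\alpha$ with $E[\alpha^2(X)]=V_q(\Phi)$ and $\int\Phi(\theta^q_m)'=\iint\alpha mf$ for bounded $m\in\mathcal M$. Take $m(t,z)=-\int_t^\infty\varphi(v,z)dv$ with $\varphi$ smooth and compactly supported. It follows that the measure $\Phi(t)q_t(dz)dt$ has the density

$$
\Psi(t,z)=-\int_{-\infty}^t(\alpha f)(v,z)\,dv .
$$

With $k(z)=E[g(T)|Z=z]$, integration by parts gives $\int\Phi g'=\iint\alpha(g-k)f$. Hence $V_*\le V_q$.

If $\Pi(q)<\infty$, we may take $\Phi=1$ on any compact interval, so $q$ is regular. For regular $q$,

$$
V_q(\Phi)=\|\partial_t(\Phi q)\|_f^2 . \tag{A.5}
$$

We have just proved this when the left side is finite. If the right side is finite, integration by parts shows that the left side is finite too. The invariance of the price under transformations of the regressors follows from (A.5) by substitution.

*Proof of (2.7).* We have

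$$
\|\Phi'q\|_f^2=\int a\Phi'^2/p\le\bar aV_*(\Phi),\qquad\|\Phi\,\partial_tq\|_f^2=\int c\Phi^2 .
$$

The upper bound follows from (A.3), (A.5) and the triangle inequality.

Now let $\Pi=\Pi(q)<\infty$. Test functions equal to $1$ and to $t$ on $K$ show that $c$ and $a$ are locally integrable. For a test function $\chi$ put $\Phi_N(t)=\chi(t)\sin(Nt)/N$. By the Riemann–Lebesgue lemma,

$$
V_q(\Phi_N)\to\frac12\int\frac{\chi^2a}{p},\qquad V_0(\Phi_N)\to\frac12\int\frac{\chi^2}{p}.
$$

By the same lemma, the corresponding functions $\bar u_N$ tend to zero almost everywhere, and they are uniformly bounded. So (A.2) shows that $V_*(\Phi_N)$ has the same limit as $V_0(\Phi_N)$. As $\chi$ is arbitrary, $\bar a\le\Pi$. The triangle inequality then yields

$$
\int c\Phi^2\le\big(V_q^{1/2}(\Phi)+\|\Phi'q\|_f\big)^2\le4\Pi\,V_*(\Phi), \tag{A.6}
$$

and (A.3) gives $\bar\lambda\le4\Pi$. □

**Proof of Theorem 1:**

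We begin with an elementary fact. Let $\psi$ be log-concave and nonincreasing on $[0,\infty)$, with $\psi(0)=1$ and $0<\int\psi<\infty$. Call $A=\sup\{x:\psi(x)\ge1/e\}$ its *scale*. Concavity of $\log\psi$ gives

$$
\psi(x)\ge e^{-x/A}\ \ (x<A),\qquad\psi(x)\le e^{-x/A}\ \ (x>A),\qquad\int\psi\le2A. \tag{A.7}
$$

Moreover,

$$
\int x\psi(x)\,dx\le\Big(\int\psi\Big)^2, \tag{A.8}
$$

because $\psi(x)-\exp(-x/\int\psi)$ has integral zero and changes sign at most once, from positive to negative.

The main device is to reduce everything to one function of two variables. Put

$$
G(u,v,z)=\min\{f(u,z),f(v,z)\},\qquad H(u,v)=\int G(u,v,z)\,dz .
$$

The function $G$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa 1973), so $H$ is log-concave on $\mathbb R^2$. We have $H(t,t)=p(t)$, and both $G$ and $H$ decrease when the interval $[u,v]$ is enlarged.

For $u\le v$ and $x\ge0$, log-concavity gives $f(u-x,z)f(v,z)\le f(u,z)f(v-x,z)$. Integrating over $x$, and arguing symmetrically, we obtain

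$$
F(u|z)f(v,z)\le G(u,v,z),\qquad f(u,z)\{1-F(v|z)\}\le G(u,v,z). \tag{A.9}
$$

Define

$$
\Gamma(t,z)=\int_0^\infty G(t-x,t+x,z)\,dx,\qquad\gamma(t)=\int_0^\infty H(t-x,t+x)\,dx .
$$

Differentiate $\nu(z)F(t-x|z)\{1-F(t+x|z)\}$ in $x$, apply (A.9) and integrate over $x>0$. This gives $\omega\le2\Gamma$. Also $\Gamma\le\nu\min\{F,1-F\}\le2\omega$. Hence

$$
\omega/2\le\Gamma\le2\omega,\qquad\kappa/2\le\gamma\le2\kappa. \tag{A.10}
$$

Note that $\kappa>0$ on $J$ and that $\omega$ vanishes where $f$ does. The theorem will follow from three assertions.

**(a)** The overlap weights satisfy $a\le32$ and $c\le45\,p/\kappa^2$.

**(b)** Put $S(t)=\iint_{u<t<v}H(u,v)\,du\,dv$. At every $t\in J$, either $S\le960\,\kappa^2/p$ or $\min\{P,1-P\}\le16\,\kappa$.

**(c)** For all $g\in\mathcal G$,

$$
D(g)\le3000\int\frac{\kappa^2}{p}\,g'^2. \tag{A.11}
$$

*Proof of (a):* Since $G(t-x,t+x,z)$ is nonincreasing in $x$ and equals $f(t,z)$ at $x=0$,

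$$
\Gamma^2(t,z)\le2f(t,z)\int_0^\infty x\,G(t-x,t+x,z)\,dx .
$$

Integrate over $z$ and apply (A.8) to $H(t-x,t+x)/p(t)$. This gives $\int\Gamma^2/f\,dz\le2\gamma^2/p$. By (A.10),

$$
a=\frac{p}{\kappa^2}\int\frac{\omega^2}{f}\,dz\le\frac{8\gamma^2}{\kappa^2}\le32 .
$$

Next, $\partial_t\omega=(1-2F)f$, so $|\kappa'|\le p$ and

$$
\partial_tq^\circ=\frac{(1-2F)f}{\kappa}-\frac{\kappa'}{\kappa}\,q^\circ .
$$

The triangle inequality yields $\sqrt c\le(1+\sqrt{32})\sqrt p/\kappa$.

*Proof of (b):* Fix $t$ and consider the convex function

$$
W(x,y)=-\log\{H(t+x,t+y)/p(t)\}.
$$

Let $A$ and $B$ be the scales of $e^{-W(-x,0)}$ and $e^{-W(0,x)}$, $x\ge0$. By reflection we may assume $A\le B$. For $0\le x<A/2$, convexity and (A.7) give

$$
W(-x,x)\le\tfrac12W(-2x,0)+\tfrac12W(0,2x)\le2x/A .
$$

Therefore $\gamma/p\ge A/4$, and so

$$
A\le8\kappa/p. \tag{A.12}
$$

Suppose first that $B\le6A$. For $x,y\ge0$ we have $W(-x,y)\ge\max\{W(-x,0),W(0,y)\}\ge0$. By (A.7), this is at least $\max\{x/A,y/B\}$ whenever the latter exceeds 1. Thus

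$$
S/p\le AB\Big(1+\int_1^\infty2ue^{-u}du\Big)\le15A^2,
$$

and (A.12) gives the first alternative.

Now suppose that $B>6A$, so that $W(0,6A)\le1$. For $x>0$ and $\zeta=6A/(6A+x)$,

$$
(-\zeta x,0)=\zeta(-x,-x)+(1-\zeta)(0,6A).
$$

Convexity implies

$$
W(-x,-x)\ge\frac{W(-\zeta x,0)}{\zeta}-\frac{x}{6A}.
$$

For $x\le6A/5$ the right side is at least $-1/5$. For $x>6A/5$ we have $\zeta x>A$, so by (A.7) it is at least $5x/(6A)$. Since $e^{-W(-x,-x)}=p(t-x)/p(t)$, integration gives

$$
P(t)/p(t)\le\tfrac65A\,(e^{1/5}+e^{-1})\le2A .
$$

Together with (A.12), this is the second alternative.

*Proof of (c):* We combine two upper bounds for $D$. The first rests on a classical variance inequality (Cacoullos 1982). If $\varphi$ is a density on $\mathbb R$ with distribution function $F$, then $\{g(v)-g(u)\}^2\le(v-u)\int_u^vg'^2$ implies

$$
\operatorname{Var}_\varphi g\le\int g'^2(t)\iint_{u<t<v}(v-u)\varphi(u)\varphi(v)\,du\,dv\,dt .
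$$

After splitting $v-u=(t-u)+(v-t)$, the inner integral becomes

$$
\iint_{u<t<v}\big[F(u)\varphi(v)+\varphi(u)\{1-F(v)\}\big]\,du\,dv .
$$

Apply this conditionally on $Z$ and use (A.9). We obtain

$$
D(g)\le2\int S\,g'^2. \tag{A.13}
$$

The second bound comes from Hardy's inequality $\int_0^{1/2}\{\psi(x)-\psi(1/2)\}^2dx\le4\int_0^{1/2}x^2\psi'^2(x)dx$. Applied to $g\circ P^{-1}$ on both halves of $(0,1)$, it gives

$$
D(g)\le\operatorname{Var}g(T)\le4\int\frac{\min\{P,1-P\}^2}{p}\,g'^2. \tag{A.14}
$$

Assume that the right side of (A.11) is finite. Write $g=g_1+g_2$, where $g_1'=g'$ on the set on which the first alternative in (b) holds, and $g_1'=0$ elsewhere. Apply (A.13) to $g_1$ and (A.14) to $g_2$. Since $D^{1/2}$ is a seminorm, the Cauchy–Schwarz inequality gives (A.11) with the constant $2\cdot960+4\cdot16^2<3000$.

*Conclusion:* By (A.2), (A.3) and (c), we have $U\le3001\,V_*$. By (A.5) and (a), we have $V_{q^\circ}\le(32+45)U$. This proves (i). For (ii), the function $g=\theta^\circ_{\tilde m-m}$ is Lipschitz and belongs to $\mathcal G$. By (A.4),

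$$
D_K^2(g)\le V_{q^\circ}(\Phi_g)\int(\tilde m-m)^2f\le C_0D_K(g)\int(\tilde m-m)^2f .
$$

Let $K\uparrow J$. □

**Proof of Theorem 2 [the upper bound]:**

Let $\lambda$ be admissible in (3.3) and write $r=r_\lambda$. Subintervals inherit overlap, so $r$ is 1-Lipschitz. It is also positive. Indeed, suppose $r(t)=0$, and let $g_\delta$ rise linearly from 0 to 1 on $[t-\delta,t+\delta]$ and be constant on either side. Then $\int r^2g_\delta'^2\to0$ as $\delta\to0$, which contradicts (3.3) and (A.1).

The map $t\mapsto t+r(t)/3$ is therefore an increasing bijection of $(0,1)$ without fixed points. An orbit $x_{j+1}=x_j+\ell_j$, with $\ell_j=r(x_j)/3$ and $j\in\mathbb Z$, partitions $(0,1)$. The Lipschitz property gives $\ell_{j-1}\le r(x_j)/2$. Hence $[x_{j-1},x_{j+1}]$ has overlap $\lambda$, say with the density $w_j$.

On $[x_j,x_{j+1}]$ let $q(t,\cdot)$ interpolate linearly between $w_j$ and $w_{j+1}$. Then $a\le\lambda$ by convexity. Since $(w_{j+1}-w_j)^2\le w_{j+1}^2+w_j^2$, and $r\le4\ell_j$ on this interval,

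$$
c\le2\lambda/\ell_j^2\le32\lambda/r^2 .
$$

Thus $\bar\lambda\le32\lambda^2$, and Lemma 2 gives $\Pi(q)\le(\sqrt\lambda+\sqrt{32}\,\lambda)^2\le45\lambda^2$.

**Proof of Theorem 2 [the lower bound]:**

Let $\Pi=\Pi(q)<\infty$. We use a critical radius, as in the Fefferman–Phong theory of Schrödinger operators (Fefferman 1983). Define

$$
\tilde r(t)=\max\Big\{r\le\min\{t,1-t\}:\ \int_{t-r}^{t+r}\sqrt c\le\frac12\Big\}>0,
$$

and let $I=(t-\tilde r(t),t+\tilde r(t))$. Because $\int|\partial_tq|\,dz\le\sqrt c$, the function $w(z)=\inf_{u\in I}q(u,z)$ has integral at least $1-\int_I\sqrt c\ge1/2$. Normalizing $w$ and using $\bar a\le\Pi$, we see that $I$ has overlap $4\Pi$. Hence $\tilde r\le r_{4\Pi}$.

Let $\Phi$ be a test function. Either an endpoint of $I$ is 0 or 1, where $\Phi$ vanishes, or $\int_I\sqrt c=1/2$. In both cases $\inf_I|\Phi|\le2\int_I\sqrt c\,|\Phi|$. It follows that

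$$
|\Phi(t)|\le\int_I\big(2\sqrt c\,|\Phi|+|\Phi'|\big)\le2\tilde r(t)\,M\big(2\sqrt c\,|\Phi|+|\Phi'|\big)(t),
$$

where $M$ is the Hardy–Littlewood maximal operator. Its norm on $L^2(\mathbb R)$ is at most $1+\sqrt2$ (Grafakos and Montgomery-Smith 1997). By (A.2), (A.6) and $\Pi\ge1$,

$$
\int\frac{\Phi^2}{\tilde r^2}\le4(1+\sqrt2)^2(4\sqrt\Pi+1)^2\,V_*(\Phi)\le600\,\Pi\,V_*(\Phi).
$$

Now (A.3) gives $D(g)\le600\,\Pi\int\tilde r^2g'^2$. Since $r_\lambda$ increases with $\lambda$, we conclude that $\Lambda(f)\le600\,\Pi$. □

**Proof of Theorem 3:**

We may assume $T\sim N(0,1)$. Put $\mu(z)=E[T|Z=z]$ and $\tau^2=1-\rho^2$. The orthonormal Hermite polynomials $\mathsf h_k$ diagonalize $D$, with eigenvalues $1-\rho^{2k}$ (Lancaster 1957). Let $\Phi_j=\int\Phi\,\mathsf h_j$. Since $\mathsf h_k'=\sqrt k\,\mathsf h_{k-1}$,

$$
V_*(\Phi)=\sum_{k\ge1}v_k\Phi_{k-1}^2,\qquad v_k=\frac{k}{1-\rho^{2k}} .
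$$

The ALE weights $q=f/p$ have the score $\partial_t\log q=\{\mu(z)-\rho^2t\}/\tau^2$. Given $T=t$, it has mean zero and variance $\rho^2/\tau^2$. So (A.5) gives

$$
V_q(\Phi)=\int\frac{\Phi'^2+\rho^2\Phi^2/\tau^2}{p}=\sum_{k\ge1}\Big(k+\frac{\rho^2}{\tau^2}\Big)\Phi_{k-1}^2 .
$$

With $x=k\tau^2/\rho^2$, the inequalities $1+x\le(1+x/k)^k\le e^x$ show that

$$
\frac{k+\rho^2/\tau^2}{v_k}=\Big(1+\frac1x\Big)\Big\{1-\Big(1+\frac xk\Big)^{-k}\Big\}\in[1,c_*]. \tag{A.15}
$$

The ratio exceeds 1 for $k\ge2$. In particular, $\Pi(\mathrm{ALE})\le c_*$.

For the lower bounds, let $q$ be any effect with finite price. For a test function $\chi$ and $\xi>0$, put $\chi_1=\chi\cos(\xi t)$ and $\chi_2=\chi\sin(\xi t)$. The cross terms in (A.5) cancel, and $a\ge1$. Therefore

$$
\Pi(q)\{V_*(\chi_1)+V_*(\chi_2)\}\ge\xi^2\int\frac{\chi^2a}{p}+V_q(\chi)\ge\xi^2\int\frac{\chi^2}{p}+V_*(\chi).
$$

Since $V_*\le V_0/\tau^2$, the outer expressions are continuous for the norm $\{\int(\chi^2+\chi'^2)/p\}^{1/2}$. By truncation we may thus take $\chi=p$. We have $|\int e^{i\xi t}\mathsf h_jp|^2=e^{-\xi^2}\xi^{2j}/j!$. With $N$ a Poisson variable of mean $\xi^2$, it follows that

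$$
\Pi(f)\ge\frac{\xi^2+\tau^{-2}}{E[v_{N+1}]}=\frac{E[N+1+\rho^2/\tau^2]}{E[v_{N+1}]}>1 .
$$

Now let $\xi^2=x/\tau^2$ and $\tau\to0$. Then $\tau^2(N+1)\to x$ in $L^2$, and $\tau^2v_{N+1}\to x/(1-e^{-x})$ in probability. By (A.15), $\tau^2v_{N+1}\le\tau^2(N+1)+1$, so the means converge as well. Hence $\liminf\Pi(f)\ge(1+1/x)(1-e^{-x})$ for every $x>0$, which completes (i).

For (ii), a fixed weight $w$ with finite price would have a density and $\bar a<\infty$. For a ball $B$ with $w(B)>0$, the Cauchy–Schwarz inequality gives $a(t)\ge w(B)^2/\Pr(Z\in B\,|\,T=t)$. This tends to infinity as $|t|\to\infty$. □

**Proof of Theorem 4 (i):**

A standardized log-concave density on $\mathbb R$ satisfies $p\le1$, and each of its moments is bounded by an absolute constant (Lovász and Vempala 2007). Also $\sup p\ge1/4$, because the variance is 1. The univariate form of (A.9) therefore gives $p\ge\min\{P,1-P\}/4$. With $\delta=\eta/8$, it follows that $p\ge\delta$ within distance $4\delta$ of $J_0$.

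We first show that

$$
\kappa(t)\ge\tau/C\qquad(t\in J_0). \tag{A.16}
$$

Let $t\in J_0$ and $u\in J$. Choose $v$ at distance $\delta$ from $t$, on the side opposite to $u$. Then $t=\zeta u+(1-\zeta)v$ with $\zeta=\delta/(\delta+|u-t|)$. Log-concavity and $H(u-x,u+x)\le p(u)$ give

$$
H(t-\zeta x,t+\zeta x)\ge H(u-x,u+x)^\zeta p(v)^{1-\zeta}\ge\delta\,H(u-x,u+x)\,p(u)^{\zeta-1}.
$$

Integrating over $x>0$, we find

$$
\frac{\gamma^2(u)}{p(u)}\le\frac{\gamma^2(t)\,p(u)^{1-2\zeta}}{\delta^2\zeta^2}\le C\gamma^2(t)(1+|u|)^2\sqrt{p(u)} .
$$

The last step uses $|t|\le\eta^{-1/2}$, together with $p(u)\ge\delta$ if $|u-t|\le3\delta$ and $\zeta<1/4$ otherwise. The integral of $(1+|u|)^2\sqrt{p(u)}$ is bounded, by the Cauchy–Schwarz inequality and the bound on the sixth moment. So (A.11) for the identity function and (A.10) give $\tau^2\le C\kappa^2(t)$. This is (A.16).

Integration by parts in (2.3) shows that, up to a constant,

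$$
\theta_m^\circ(t)=\int m(t,z)q^\circ(t,z)\,dz-\int_{t_0}^t\!\int m(u,z)\,\partial_uq^\circ(u,z)\,dz\,du. \tag{A.17}
$$

Where $\omega(t,z)>0$, the function $x\mapsto G(t-x,t+x,z)/f(t,z)$ has scale at least $\omega/(4f)$, by (A.7) and (A.10). Hence

$$
f(u,z)\ge f(t,z)/e\qquad\text{for }|u-t|<b(t,z).
$$

In particular, the numerator in (4.1) vanishes almost everywhere on $\{f=0\}$. The second term in (A.17) is thus estimated without bias. By Taylor's formula, the bias for the first is at most $Ch^{s-1}\int_{t-h}^{t+h}\bar m$. Therefore

$$
\int_{J_0}\big\{E[\alpha_t(X)m(X)]-\theta_m^\circ(t)\big\}^2dt\le Ch^{2s}. \tag{A.18}
$$

Assertion (a) in the proof of Theorem 1 and (A.16) give

$$
E[\alpha_t^2(X)]\le C\int\frac{q^\circ(t,z)^2}{f(t,z)b(t,z)}\,dz+2\int_{J_0}c
\le C\Big\{\frac{a(t)}{hp(t)}+\frac{1}{\kappa(t)}+\frac1{\tau^2}\Big\}
\le C\Big(\frac1h+\frac1{\tau^2}\Big). \tag{A.19}
$$

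Since $E[Y^2|X]\le2$, the variance of $\hat\theta(t)$ is at most $2E[\alpha_t^2(X)]/n$. This proves (i) for $n\tau^2\ge1$.

Finally, every $q$ with a density satisfies

$$
|\theta^q_m(t)-\theta^q_m(t_0)|\le C\qquad(t\in J_0,\ m\in\mathcal M_s). \tag{A.20}
$$

For $s=1$ this follows from $|\partial_tm|\le\bar m$. For $s\ge2$, Taylor's formula on unit intervals and $|m|\le1$ give $|\partial_tm|\le C$. The case $n\tau^2<1$ follows from (A.20).

**Proof of Theorem 4 (ii):**

Since $p\le1$, the set $J_0$ contains an interval of length $1/2$. Divide it into $N=\lceil n^{1/(2s+1)}\rceil$ equal cells. On the $j$th cell place a rescaled copy $\psi_j$ of a fixed smooth bump with integral zero. For a small constant $\delta_0$, the functions $\delta_0N^{-s}\sum_j\pm\psi_j(t)$ lie in $\mathcal M_s$. Changing one sign produces a Kullback–Leibler divergence of at most $C\delta_0^2$. Assouad's lemma (Tsybakov 2009, Chapter 2) gives the lower bound $N^{-2s}/C$.

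Next let $\psi$ be one such bump on the whole interval, and put $\mu(z)=E[T|Z=z]$. Compare $m=0$ with

$$
m(t,z)=\delta_1\{\psi(t)-\psi(\mu(z))\},\qquad\delta_1=\delta_0\min\{1,(n\tau^2)^{-1/2}\}.
$$

Both are separable members of $\mathcal M_s$. Their divergence is $nE[m^2(X)]/2\le Cn\delta_1^2\tau^2\le C\delta_0^2$. Le Cam's two-point argument gives the lower bound $\delta_1^2/C$.

**Proof of Theorem 4 (iii):**

By symmetry we may assume $w\{\mu\le0\}\ge1/2$. Take a fixed nonzero bump $\psi\in\mathcal M_s$ supported in $[1/3,2/3]\subset J_0$, and put $m(t,z)=\psi(t)1\{\mu(z)\le0\}$. Its marginal integral is $w\{\mu\le0\}\,\psi$. On the other hand,

$$
\Pr(m(X)\ne0)\le\Pr(T-\mu(Z)\ge1/3)\le\tfrac12\exp\{-1/(18\tau^2)\}.
$$

For the stated values of $n$, the sample distributions under $m$ and under $0$ have total variation distance at most $1/2$. The two-point argument completes the proof. □

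**Proof of Theorem 5:**

By (A.20), the maps $m\mapsto\theta^q_m-\theta^q_m(t_0)$ are Hilbert–Schmidt operators from $\mathcal H$ to $L^2(J_0)$. They therefore form a separable set in operator norm. So the infimum of (4.2) can be taken over a fixed countable family, and a measurable choice of $(\hat q,\hat\beta)$ exists.

Given the regressors, the risk of $\tilde\theta$ is at most $R(\hat q,\hat\beta)$. It remains to bound $E[\inf R]$. As is customary for minimax linear weights (see Hirshberg and Wager 2021), we compare with the weights available under a known design. Take $q=q^\circ$ and $\beta_i(t)=\alpha_t(X_i)/n$.

Let $\varphi_x\in\mathcal H$ represent evaluation at $x$. Since $\mathcal B\subset\mathcal M_s$, we have $\|\varphi_x\|_{\mathcal H}\le1$. By independence,

$$
\begin{aligned}
&E\sup_{m\in\mathcal B}\Big\{\frac1n\sum_i\alpha_t(X_i)m(X_i)-E[\alpha_t(X)m(X)]\Big\}^2\\
&\qquad=E\Big\|\frac1n\sum_i\alpha_t(X_i)\varphi_{X_i}-E[\alpha_t(X)\varphi_X]\Big\|_{\mathcal H}^2\le\frac{E[\alpha_t^2(X)]}{n}.
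\end{aligned}
$$

With (A.18) and (A.19) this yields

$$
E[R(q^\circ,\beta)]\le Ch^{2s}+\frac3n\int_{J_0}E[\alpha_t^2(X)]\,dt\le C\Big(n^{-2s/(2s+1)}+\frac1{n\tau^2}\Big).
$$

Also $R(q^\circ,0)\le C$ by (A.20). Hence $E[\inf R]+1/n\le C\Delta_n$. □
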